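# Memory–Query Tradeoffs for Solving ODEs in a Known Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the derivative of the solution of a Lipschitz ODE in $\mathbb R^d$ is $\epsilon$-close to the span of $D$ known functions. Lee, Song and Vempala showed that, for a bounded basis and a short time interval, collocation solves the ODE with $O(D\log(1/\epsilon))$ evaluations. Their method stores all $dD$ coefficients of the solution. We show that, for a worst-case basis, this storage is necessary up to a factor $\log(1/\epsilon)$, even for randomized algorithms that output only the endpoint, and even for $d=1$.

We also determine the cost of using less. For $D\le\epsilon^{-c}$ and $Cd\log(1/\epsilon)\le S\le dD/\log(1/\epsilon)$, the optimal number of evaluations with $S$ bits of memory, for the worst basis, is
$$D^{\Theta(1)}\exp\Big(\Theta\big(\sqrt{\log(1/\epsilon)\log(dD/S)}\big)\Big).$$
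The upper bound holds for every basis. With a polylogarithmically larger basis, the lower bound also holds for computing one trajectory of Hamiltonian Monte Carlo from a fixed initial condition. In that example the target has condition number at most 2 and the basis consists of sines and cosines.

## 1 Introduction

Let $\mathcal V$ be a known space of continuous functions on $[0,1]$, of dimension at most $D$. Consider the equation
$$x'(t)=F(x(t),t),\qquad x(0)=0\in\mathbb R^d,$$
where $F$ is continuous and 1-Lipschitz in $x$. We call $F$ a *$(\mathcal V,\epsilon)$-instance* if the solution $x^*$ satisfies $\|{x^*}'(t)\|\le1$ and $\|{x^*}'(t)-q(t)\|\le\epsilon$ on $[0,1]$ for some $q\in\mathcal V^d$. Norms are Euclidean, and throughout the paper
$$\lambda=\log(1/\epsilon).$$

A basis $\{\varphi_j\}$ of $\mathcal V$ is *$\gamma$-bounded* if it is the Lagrange basis for some set of nodes and $\sum_j|\int_0^t\varphi_j|\le\gamma$ for all $t$. In this normalization, the guarantee of Lee, Song and Vempala reads as follows.

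**Theorem 1.1** ([LSV18, Theorem 2.3]). *If $\mathcal V$ has a $\gamma$-bounded basis and a $(\mathcal V,\epsilon)$-instance has Lipschitz constant at most $1/(2\gamma)$, then collocation approximates $x^*$ within $20\gamma\epsilon$ using $O(D\lambda)$ evaluations of $F$.*

This solver drives their implementation of Hamiltonian Monte Carlo (HMC), and has since been used for diffusion sampling [GCS26]. Its number of evaluations is nearly optimal, which leaves memory as the resource where a large improvement might be possible. Collocation holds $D$ vectors, or $O(dD\lambda)$ bits after rounding. Euler's method holds $O(1)$ vectors, and an application such as HMC uses only the endpoint $x^*(1)$.

*Must a fast solver store the whole trajectory in order to find its endpoint? How many evaluations does it need if it cannot?*

Earlier work on ODEs treats the two resources separately. Information-based lower bounds count evaluations and allow unlimited memory; see, e.g., [Kac17]. Kawamura [Kaw10] proved PSPACE-completeness for Lipschitz ODEs, and Blanc and Bournez [BB24] use Savitch's recursion to save space over long time intervals. Low-storage Runge–Kutta methods [Wil80] save registers in particular schemes.

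The closest results concern convex optimization and feasibility, where limited memory provably increases the number of queries [MSSV22, Bla24]. For feasibility at high accuracy, the recursive algorithms of [BZJ23] are complemented by a superpolynomial lower bound of Yu and Blanchard [YB26], with a polynomial gap between the exponents. Those lower bounds rely on high dimension. We know of no published tradeoff for general ODE solvers.

| method | bits of memory | evaluations | reference |
|---|---|---|---|
| collocation, bounded basis | $O(dD\lambda)$ | $O(D\lambda)$ | [LSV18] |
| recursive collocation, any basis | $O(dD\lambda/R)$ | $O\big(D^6e^{2\sqrt{\lambda\log(6R)}}\big)$ | Theorem 1.3 |
| any algorithm, worst basis | $dD/R$ | at least $D^ce^{c\sqrt{\lambda\log R}}$ | Theorem 1.2 |

*Table 1: The cost of saving a factor $R$ in memory. The theorems give the parameter ranges.*

### 1.1 Results

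An *$S$-bit algorithm* has a state in $\{0,1\}^S$. Each query is a function of the state, and the next state is a function of the state and the exact answer. The output is a function of the last state. These measurable functions may depend on $\mathcal V$, the step number and an unlimited random string. Thus we charge only for evaluations and for the information kept between them.

**Theorem 1.2** (Lower bound). *There are absolute constants $c,\epsilon_0>0$ with the following property. Let*
$$d\ge1,\qquad \epsilon\le\epsilon_0,\qquad D\le\epsilon^{-c},\qquad d\lambda\le S\le c\,dD,$$
*and put $R=dD/S$. There are a space $\mathcal V$ of dimension at most $D$ with a 1-bounded basis, and a family of $\frac12$-Lipschitz $(\mathcal V,0)$-instances, such that the following holds. Any $S$-bit algorithm that finds $x^*(1)$ within $D\epsilon$, with probability at least $1/2$ on each instance, makes at least*
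$$D^{c}\exp\big(c\sqrt{\lambda\log R}\big)\tag{1}$$
*evaluations.*

Theorem 1.1 applies to these instances with $\gamma=1$. For example, let $d=1$ and $D=\lceil\lambda^3\rceil$. Collocation uses $O(\lambda^4)$ bits and $O(\lambda^4)$ evaluations, whereas every algorithm with $c\lambda^3$ bits needs $e^{\Omega(\sqrt\lambda)}$ evaluations.

The next theorem shows that the square root in (1) is correct. It needs no bounded basis.

**Theorem 1.3** (Algorithm). *Let $\epsilon\le1/100$, and let $1\le b\le D\le1/\epsilon$ be integers. For every $\mathcal V$ of dimension at most $D$, a deterministic $O(bd\lambda)$-bit algorithm finds $x^*(1)$ within $13\epsilon$ on every $(\mathcal V,\epsilon)$-instance. Its number of evaluations is*
$$O\Big(D^6\exp\big(2\sqrt{\lambda\log(6D/b)}\big)\Big).$$

In particular, if $D=\epsilon^{-o(1)}$, the memory of Euler's method suffices for $\epsilon^{-o(1)}$ evaluations.

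**Corollary 1.4.** *Let $Q$ be the least number of evaluations with which an $S$-bit algorithm finds $x^*(1)$ within $13\epsilon$, with probability $1/2$, for the worst $\mathcal V$ of dimension at most $D$. There is an absolute constant $C$ such that, for sufficiently small $\epsilon$, $D\le\epsilon^{-c}$ and $Cd\lambda\le S\le dD/\lambda$,*
$$\log Q=\Theta\Big(\log D+\sqrt{\lambda\log(dD/S)}\Big).$$

*Proof.* Here $R\ge\lambda$, so Theorem 1.2 applies. In Theorem 1.3 take $b=\lfloor S/(Cd\lambda)\rfloor$. Then $6D/b=O(R\lambda)=O(R^2)$. ∎

**Remark 1.5.** We do not settle the range between $dD$ and $dD\lambda$ bits. Also, the lower bound cannot hold for every basis. By Markov's inequality, a bounded polynomial of degree $D$ is $\epsilon$-close to one of degree $O(\lambda)$ on each interval of length $D^{-2}$. So for polynomials, solving interval by interval takes $O(d\lambda^2)$ bits and $\mathrm{poly}(D,\lambda)$ evaluations.

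### 1.2 HMC and Fourier bases

The lower bound does hold for trigonometric bases, and for the equation that motivated [LSV18].

**Theorem 1.6.** *Under the assumptions of Theorem 1.2, there are a set $\Omega$ of $O(D\lambda^5)$ real frequencies and a family of $C^2$ functions $f:\mathbb R^{d+1}\to\mathbb R$ with $\frac23I\preceq\nabla^2f\preceq\frac43I$ such that the following hold.*

1. *On $[0,1]$, the solution of $x''=-\nabla f(x)$, $x(0)=0$, $x'(0)=e_1$ is within $\epsilon$, in the $C^2$ norm, of a trigonometric polynomial with frequencies in $\Omega$.*
2. *Any $S$-bit algorithm that finds $x(1)$ within $D\epsilon$, with probability at least $1/2$ for each $f$, makes at least (1) evaluations of $(f,\nabla f)$.*

With enough memory, $\mathrm{poly}(D,\lambda)$ evaluations give error $O(\epsilon)$ on this family (Remark 2.3). The theorem concerns computing a given trajectory, and is not a lower bound for sampling.

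### 1.3 Techniques

The algorithm recomputes Picard iterates in blocks, in the manner of Savitch [Sav70]. Each level of recursion multiplies the cost by about $R$. Steps of length about $e^{-a}$ need depth $\lambda/a$, so the cost is roughly $e^aR^{\lambda/a}$. Optimizing $a$ gives the square root. To avoid storing full vectors at every level, a suspended call keeps only their residues modulo a lattice. It later recovers the leading digits from the previous iterate.

The hard solution is a sum of $K$ random layers, each smaller and slower than the one before. The velocity of a layer is visible only to a query that locates the earlier layers. To locate a layer at many separated times, an algorithm must either remember those positions or observe that layer's velocity at about $\sqrt R$ times as many places. This forces $R^{\Omega(K)}$ queries. To prevent guessing, consecutive amplitudes must differ by a factor $R^{\Theta(K)}$. Hence $K^2\log R\approx\lambda$, which gives the same square root.

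Layers of decreasing amplitude appear in Kawamura's construction [Kaw10]. The union bound over memory states at the start of a window of queries is due to Borodin and Cook [BC82]. Recursion on windows is familiar from pebbling [LT82] and from [Bla24]. The additional difficulty for ODEs is that an algorithm can follow the solution in small steps with almost no memory. We use the separate time scales to limit what this achieves.

**Outline of paper.** Section 2 gives the algorithm, Section 3 the lower bound, and Section 4 the extension to HMC. Appendix A collects standard facts, and Appendix B contains two deferred calculations.

## 2 ODE Solver with Small Memory for Any Basis

Set
$$M=16D\Big\lceil e^{\sqrt{\lambda\log(6D/b)}}\Big\rceil,\qquad \theta=\frac1M,\qquad h=\frac{\theta}{2D},\qquad H=\Big\lceil\frac{\lambda}{\log M}\Big\rceil+2.$$
Then $\theta^H\le\theta^2\epsilon\le h\epsilon$. The algorithm takes $1/h$ steps of length $h$. Consider a step $I=[a,a+h]$ that starts from a vector $v$ with error $\eta=\|v-x^*(a)\|\le13\epsilon$.

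### 2.1 Collocation on a short interval

By Lemma A.1, there are $J\le4D$ points $t_1,\dots,t_J\in I$, with $t_J=a+h$, and a matrix $A$ such that
$$\int_a^{t_j}q=\sum_iA_{ji}\,q(t_i)\quad(q\in\mathcal V),\qquad \sum_i|A_{ji}|\le\frac\theta2,\qquad\sum_i|A_{Ji}|\le h.$$
The map $\mathcal T(Y)_j=v+\sum_iA_{ji}F(Y_i,t_i)$ is a $(\theta/2)$-contraction in the norm $\max_j\|Y_j\|$. Let $Y^*$ be its fixed point.

**Lemma 2.1.** *We have $\max_j\|Y_j^*-v\|\le1$ and $\|Y^*_J-x^*(a+h)\|\le(1+2h)\eta+3h\epsilon$.*

*Proof.* Let $X_j=x^*(t_j)$. Since the quadrature is exact on $\mathcal V$,
$$\|\mathcal T(X)_j-X_j\|\le\eta+\Big(h+\sum_i|A_{ji}|\Big)\epsilon.$$
This is at most $\eta+\theta\epsilon$, so contraction gives $\max_j\|Y_j^*-X_j\|\le2\eta+\epsilon$. Therefore $\|Y^*_j-v\|\le3\eta+\epsilon+h\le1$. Using the last row of $A$,
$$\|Y_J^*-X_J\|\le\|\mathcal T(Y^*)_J-\mathcal T(X)_J\|+\|\mathcal T(X)_J-X_J\|\le h(2\eta+\epsilon)+\eta+2h\epsilon.\qquad∎$$

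### 2.2 Recursive collocation

Let $\mathcal L\subset\mathbb R^d$ be a lattice with minimum distance at least 1 and covering radius at most 2 (Lemma A.2). Write $[y]_k$ for a nearest point to $y$ in $\theta^{k+1}\mathcal L$, with ties broken by a fixed rule. Define the rounded iterates
$$U_j^{(0)}=0,\qquad U^{(k)}_j=\sum_i\big[A_{ji}F(v+U_i^{(k-1)},t_i)\big]_k.$$

**Lemma 2.2.** *We have $\|v+U_j^{(k)}-Y_j^*\|\le\theta^k$. For $k\ge1$, the vector $U_j^{(k)}$ is the only point of its class modulo $\theta^{k-2}\mathcal L$ within distance $2\theta^{k-1}$ of $U_j^{(k-1)}$.*

*Proof.* The case $k=0$ is Lemma 2.1. At step $k$, contraction leaves an error of at most $\theta^k/2$, and rounding adds at most $2J\theta^{k+1}\le\theta^k/2$. This proves the first claim and gives $\|U_j^{(k)}-U_j^{(k-1)}\|\le2\theta^{k-1}$. Distinct points of a class are at distance at least $\theta^{k-2}>4\theta^{k-1}$. ∎

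Partition $\{1,\dots,J\}$ into $\lceil J/b\rceil$ blocks of size at most $b$. By Lemma 2.2, the following procedure returns $(U_j^{(k)})_{j\in B}$.

> **Algorithm 1:** Block$(k,B)$
>
> 1. If $k=0$, return zeros.
> 2. For $j\in B$, set $r_j\leftarrow0$ in the group $\theta^{k+1}\mathcal L/\theta^{k-2}\mathcal L$.
> 3. For each block $B'$:
>    - Compute $(U_i)_{i\in B'}\leftarrow$ Block$(k-1,B')$.
>    - For each $i\in B'$, evaluate $F(v+U_i,t_i)$ and add $[A_{ji}F(v+U_i,t_i)]_k$ to $r_j$ for all $j\in B$.
>    - Erase $(U_i)_{i\in B'}$.
> 4. Compute $(U_j)_{j\in B}\leftarrow$ Block$(k-1,B)$.
> 5. For each $j\in B$, return the point of the class $r_j$ nearest to $U_j$.

The solver starts from $v=0$. In each step it computes $U_J^{(H)}$ and replaces $v$ by $v+U_J^{(H)}$.

### 2.3 Proof of Theorem 1.3

**Error.** By Lemmas 2.1 and 2.2, a step turns the error $\eta$ into at most $(1+2h)\eta+4h\epsilon$. So $\eta+2\epsilon$ grows by a factor of at most $1+2h$ per step. Thus $\eta\le2(e^2-1)\epsilon<13\epsilon$ throughout.

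**Memory.** The group in line 2 has $M^{3d}$ elements. Each of the at most $H$ pending calls therefore keeps $O(bd\log M)$ bits, including its loop indices. No call holds full vectors while it waits for another call. The only full vectors stored are thus $v$ and one block of the $U_i$. They lie in $\theta^{H+1}\mathcal L$ and have norm at most 2, so by a volume bound each takes $O(dH\log M)$ bits. Since $\log M=O(\lambda)$, the total is $O(bdH\log M)=O(bd\lambda)$.

**Number of evaluations.** A call makes $J$ evaluations and $\lceil J/b\rceil+1\le6D/b$ recursive calls. The total is at most
$$\frac Jh\Big(\frac{6D}b\Big)^H\le8D^2M\,(6D)^3\exp\Big(\frac{\lambda\log(6D/b)}{\log M}\Big)=O\Big(D^6e^{2\sqrt{\lambda\log(6D/b)}}\Big).\qquad∎$$

**Remark 2.3.** One can instead take $M=16D$ and store all $J$ vectors, with no recursion. This uses $O(dD\lambda)$ bits and $O(D^3\lambda)$ evaluations for any $\mathcal V$. Allowing another known initial value, or other constant bounds on the Lipschitz constant and the speed, changes only the constants. This covers the first-order system for $(x,x')$ in Theorem 1.6.

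## 3 Lower Bound for Solvers with Small Memory

Assume the hypotheses of Theorem 1.2. Let $\Gamma=\log D+\sqrt{\lambda\log R}$, and set
$$K=\Big\lfloor\frac{\lambda}{1000\,\Gamma}\Big\rfloor,\quad n=2\lfloor\sqrt R\rfloor,\quad s=\Big\lfloor\frac{D}{24Kn}\Big\rfloor,\quad m=4sn,\quad N=mn^{K-1}.$$

**Lemma 3.1.** *If $c$ is small enough, then $K,s\ge1$, $n\ge4$, $K\le N$, and*
$$6Km\le D\le N^2,\qquad 2^S\le N^{ds},\qquad N^{1000K}\le1/\epsilon,\qquad \log N\ge\Gamma/16000.$$

The proof is in Appendix B. It now suffices to show that more than $\sqrt N$ queries are needed. Since $\Gamma\ge\sqrt\lambda$, by taking $\epsilon_0$ small we may assume that $N$ exceeds any fixed power of $\lambda$.

### 3.1 A random curve with $K$ layers

A *code* is a sequence $g_0=0,g_1,\dots,g_N$ in the unit ball of $\mathbb R^r$, with $r\le N^2$, such that each $g_i$ with $i\ge1$ has distance at least $N^{-2}$ from the span of any $2m$ or fewer of the others.

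**Lemma 3.2.** *There is a code with $r=6m$.*

This is also proved in Appendix B. Fix any code.

Let $\nu=\lceil\lambda\rceil$, and let $\beta$ be the distribution function of a sum of $\nu$ independent uniform variables on $[0,1/\nu]$. Then $\beta\in C^4$, $\beta=0$ on $(-\infty,0]$, and $\beta=1$ on $[1,\infty)$. Also $|\beta^{(j)}|\le(2\nu)^j\le N$ for $j\le4$.

For $1\le k\le K$, let $N_k=mn^{K-k}$. The *$k$-cells* are the intervals $[(i-1)/N_k,\,i/N_k)$ for $1\le i\le N_k$, with the last one closed. Each $(k+1)$-cell is a union of $n$ consecutive $k$-cells. For $t\in\mathbb R$, define
$$\psi_k(t)=\sum_{i=1}^{N_k}\beta(N_kt-i+1)(g_i-g_{i-1}).$$
On cell $i$, the vector $\psi_k(t)$ is a convex combination of $g_{i-1}$ and $g_i$, and its derivatives are multiples of $g_i-g_{i-1}$.

Let $\Theta_1,\dots,\Theta_K$ be independent $d\times r$ matrices with independent $\mathcal N(0,1/d)$ entries. Put
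$$\sigma_k=\epsilon N^{25(K+1-k)},\qquad\rho_k=N^{14}\sigma_k\qquad(1\le k\le K+1).$$
Layer $k$ is the curve $p_k=\sigma_k\Theta_k\psi_k$. Write $P_k=p_1+\dots+p_k$ and $P_0=0$. Lemma 3.1 gives $\rho_1\le\epsilon^{0.9}$.

Let $\mathcal G$ be the event that $\|\Theta_k\|_F\le N^2$ for all $k$. By Markov's inequality it fails with probability at most $Kr/N^4\le1/N$. Since $\|\psi_k^{(j)}\|\le2N^5$, on $\mathcal G$ we have
$$\|p_k^{(j)}(t)\|\le N^{-6}\rho_k\quad(0\le j\le4),\qquad\|P_K(t)-P_{k-1}(t)\|\le2N^{-6}\rho_k.\tag{2}$$

For $1\le k\le K+1$, say that a pair $(y,t)\in\mathbb R^d\times[0,1]$ *opens layer $k$* if
$$\|y-P_{k-1}(t)\|<\rho_k.$$
This condition involves only the layers before $k$. On $\mathcal G$, a pair that opens layer $k+1$ also opens layer $k$, because $\rho_{k+1}+N^{-6}\rho_k<\rho_k$.

**Definition 3.3.** An oracle is *layered* if each query is assigned a pair $(y,t)$ by a fixed rule, and on $\mathcal G$ the answer is a fixed measurable function of the following data:

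- the query, and the number $\ell$ of layers among $1,\dots,K$ that its pair opens;
- the increments $\Theta_k(g_i-g_{i-1})$ for $k\le\ell$;
- the positions $\Theta_kg_i$ for $k<\ell$.

Here, for each $k$, the index $i$ is that of the $k$-cell containing $t$.

**Proposition 3.4.** *Suppose an $S$-bit algorithm makes $Q\le\sqrt N$ queries to a layered oracle and outputs $y$. Then $\Pr[\|y-P_K(1)\|<N^{14}\epsilon]\le2/N$.*

We first deduce the theorem from this proposition.

### 3.2 Proof of Theorem 1.2

Use the code of Lemma 3.2. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$. For each choice of matrices in $\mathcal G$, define
$$F_0(y,t)=\sum_{k=1}^K\chi\Big(\frac{\|y-P_{k-1}(t)\|}{\rho_k}\Big)p_k'(t),\qquad F(y,t)=D\,F_0(y,Dt).$$
By (2), $\|F\|\le1$, and the Lipschitz constant of $F$ in $y$ is at most $3DKN^{-6}\le\frac12$. At $y=P_K(t)$ every cutoff in $F_0$ equals 1. Hence $x^*(t)=P_K(Dt)$. Since $P_K$ is constant after time 1, we get $x^*(1)=P_K(1)$.

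Let $\mathcal V$ be the span of the coordinates of the functions $\psi_k'(Dt)$. This space does not depend on the matrices, it has dimension at most $6Km\le D$, and ${x^*}'\in\mathcal V^d$. Its members vanish outside $[0,1/D]$, and by Lemma A.1 it has a Lagrange basis with $|\varphi_j|\le1$. That basis is therefore 1-bounded.

Assign to a query $(y,t)$ the pair $(y,Dt)$ if $Dt\le1$. Other queries have answer 0 and may be assigned any fixed pair. The terms of unopened layers vanish, so the oracle is layered. Since $D\epsilon<N^{14}\epsilon$ and $\frac12\Pr[\mathcal G]>2/N$, Proposition 3.4 gives $Q>\sqrt N\ge e^{\Gamma/32000}$. ∎

### 3.3 Proof of Proposition 3.4

Fix the algorithm's random string. Treat its output $y$ as query number $Q+1$, with pair $(y,1)$. We must bound the probability that this query opens layer $K+1$.

A *window* $W$ is a set of consecutive queries. Let $E_k(W)$ be the set of $k$-cells in which some query of $W$ opens layer $k$. View cell $i$ as the edge $\{i-1,i\}$ of the path on $\{0,\dots,N_k\}$, so that $E_k(W)$ is a graph.

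Call a component of $E_k(W)$ *located* if it does not contain the vertex 0 and some query of $W$ opens layer $k+1$ in one of its cells. An algorithm can move within a component by adding increments. The next lemma says that reaching many separate components is unlikely.

**Lemma 3.5.** *Fix $k\le K$, a query number $u$, a state $\mu$ and an integer $s'\ge1$. With probability at most $N^{-6ds'}$, all of the following occur: $\mathcal G$ holds, the state before query $u$ is $\mu$, and for some window $W$ starting at $u$, the graph $E_k(W)$ has fewer than $m$ edges and at least $s'$ located components.*

Apply the lemma with $s'=s$ to all triples $(k,u,\mu)$. The total probability is at most
$$K(Q+1)2^SN^{-6ds}\le N^{2-5ds}\le N^{-3}.$$
Apply it once more with $k=K$, $u=1$, the initial state, and $s'=1$. With probability at least $1-2/N$, the event $\mathcal G$ holds and none of these events occurs. Assume this, and suppose for contradiction that the last query opens layer $K+1$.

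**The whole run opens layer $K$ in all $m$ cells.** Otherwise an edge of the path is missing. The component of the last cell then does not contain 0, so it is located. We have excluded this event.

**If $k<K$ and $|E_{k+1}(W)|\ge8s$, then $|E_k(W)|\ge m$.** Suppose $|E_k(W)|<m$. Every query that opens layer $k+1$ lies in a cell of $E_k(W)$. A component with $j$ edges meets at most $j/n+2$ of the $(k+1)$-cells. If $z$ components contain queries that open layer $k+1$, then
$$8s\le m/n+2z=4s+2z.$$
So $z\ge2s$. At most one component contains 0, so at least $s$ are located. We have excluded this event too.

**A window with $|E_k(W)|\ge m$ has at least $m(n/2)^{k-1}$ queries.** This is clear for $k=1$. Suppose $|E_{k+1}(W)|\ge m$. Scan $W$, and end the current piece as soon as it has opened layer $k+1$ in $8s$ distinct cells. This produces at least $m/(8s)=n/2$ complete pieces. By the previous step, each opens layer $k$ in at least $m$ cells, and the claim follows by induction.

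Applying the last claim to the whole run gives
$$Q+1\ge m(n/2)^{K-1}\ge\sqrt{mN}\ge2\sqrt N,$$
a contradiction. ∎

### 3.4 Proof of Lemma 3.5

Condition on all matrices other than $\Theta_k$. A query that fails to open layer $k+1$ gives nonlinear information about $\Theta_k$. To avoid conditioning on such information, we guess in advance which queries locate new components.

**The experiment.** Fix a set $T$ of $s'$ query numbers in $\{u,\dots,Q+1\}$. Run the algorithm from state $\mu$ at query $u$. Maintain an edge set $E$, initially empty, and a set of marked vertices, initially $\{0\}$.

Whether a query opens layer $k$ is determined by the other matrices. If it does not, answer it from the layers before $k$, as in Definition 3.3. If it does, let $i$ be its $k$-cell and proceed as follows.

1. Add edge $i$ to $E$ and reveal $\Theta_k(g_i-g_{i-1})$. Fail if $|E|\ge m$.
2. Call the query *anchored* if the component of this edge contains a marked vertex. In that case the revealed values determine $\Theta_kg_i$.
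3. If the query number is in $T$, fail if the query is anchored. Otherwise reveal $\Theta_kg_i$, mark $i$, and fail unless the query opens layer $k+1$. The experiment succeeds once every member of $T$ has passed this step.
4. If the query is anchored or its number is in $T$, then all data in Definition 3.3 are known, and we answer from them. Otherwise we answer as though $\ell=k$.

**The event of the lemma implies success for some $T$.** Follow the true run through $W$, maintaining $E$ and the marks. Each time an unanchored query opens layer $k+1$, put its number in $T$ and mark its vertex, until $|T|=s'$.

In each located component of $E_k(W)$, the first query to open layer $k+1$ is unanchored, because that component has no mark yet. So $T$ reaches size $s'$ within $W$. Until then, every unanchored query outside $T$ has $\ell=k$. Hence the experiment for this $T$ reproduces the true run and succeeds.

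**Each experiment rarely succeeds.** Consider an unanchored query $(y,t)$ with number in $T$, just before $\Theta_kg_i$ is revealed. Let $C$ be the vertex set of its component. Then $0\notin C$ and $|C|\le m$, and the edges of $E$ have fewer than $2m$ endpoints.

For each $j\in C$, the code property gives a vector of norm at most $N^2$ that has inner product 1 with $g_j$ and is orthogonal to the code vectors of all other endpoints. Let $w$ be the sum of these vectors. Then $\|w\|\le N^3$, and $\langle w,g_j\rangle$ equals 1 on $C$ and 0 on the other endpoints.

It follows that $w$ is orthogonal to $g_j-g_{j-1}$ for each edge $j\in E$, and to $g_j$ for each marked $j$. These are all the vectors whose images under $\Theta_k$ have been revealed. On the other hand, $\langle w,\psi_k(t)\rangle=1$. So $\psi_k(t)$ has distance at least $N^{-3}$ from their span.

By Lemma A.3, conditionally on the history, $p_k(t)$ is Gaussian with covariance $(\sigma^2/d)I$ for some $\sigma\ge\sigma_kN^{-3}$. The history determines $y-P_{k-1}(t)$. By the same lemma, the query opens layer $k+1$ with probability at most
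$$\big(\sqrt e\,\rho_{k+1}N^3/\sigma_k\big)^d=(\sqrt e\,N^{-8})^d\le N^{-7d}.$$
Thus each experiment succeeds with probability at most $N^{-7ds'}$. There are at most $N^{s'}$ choices of $T$, and the lemma follows. ∎

## 4 Lower Bound for HMC

In this section we prove Theorem 1.6. We choose a code that makes $P_K$ nearly trigonometric, and then build a potential around this curve.

### 4.1 A trigonometric code

We use the following consequence of the restricted isometry theorem for Fourier matrices.

**Theorem 4.1** ([RV08]). *For $N\ge2$ and $1\le m'\le N+1$, there is a set $\Omega_0\subset[0,2\pi)$ of size $O(m'\log^4N)$ with the following property. The vectors $v_j=|\Omega_0|^{-1/2}(e^{\mathbf i\omega j})_{\omega\in\Omega_0}$ satisfy $\|\sum_{j=0}^N\alpha_jv_j\|\ge\|\alpha\|/2$ whenever $\alpha$ has at most $m'$ nonzero entries.*

Take $m'=\min(2m+2,N+1)$ and $g_j=(v_j-v_0)/2$, viewed as real vectors. Each $g_j$ with $1\le j\le N$ has distance at least $1/4$ from the span of any $2m$ others. So this is a code, with $r=O(m\log^4N)\le N^2$. We use it for the rest of the section.

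**Lemma 4.2.** *There is a fixed set of $O(D\lambda^5)$ frequencies such that, on $\mathcal G$, the curve $P_K$ is within $O(\epsilon^{1.9})$ in $C^2[0,1]$ of a trigonometric polynomial with those frequencies.*

*Proof.* Let $\Lambda(\zeta)=\beta(\zeta+1)-\beta(\zeta)$. It vanishes outside $(-1,1)$, and its integer translates sum to 1. For $t\in[0,1]$ and $\zeta=N_kt$, the coordinate of $\psi_k(t)$ indexed by $\omega$ is
$$\frac1{2\sqrt{|\Omega_0|}}\Big(\sum_{j\in\mathbb Z}e^{\mathbf i\omega j}\Lambda(\zeta-j)-1\Big).$$
By Poisson summation, the inner sum equals $\sum_{l\in\mathbb Z}\widehat\Lambda(\omega+2\pi l)\,e^{\mathbf i(\omega+2\pi l)\zeta}$.

Since $\Lambda=\beta'*1_{[-1,0]}$, we have $|\widehat\Lambda(\xi)|\le(2\nu/|\xi|)^\nu$. If $|l|>2\nu$, then $|\omega+2\pi l|\ge4\pi\nu$. Dropping these terms changes the sum and its first two $\zeta$-derivatives by $O(\nu^4(2\pi)^{-\nu})\le\epsilon$. This changes $p_k$ by $O(\sigma_kN^4\epsilon)$ in $C^2$, and hence $P_K$ by $O(\rho_1\epsilon)$.

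The remaining frequencies are 0 and $\pm N_k(\omega+2\pi l)$ with $|l|\le2\nu$. There are $O(Km\nu\log^4N)=O(D\lambda^5)$ of them. ∎

### 4.2 Proof of Theorem 1.6

Write $x=(x_1,z)\in\mathbb R\times\mathbb R^d$. The first coordinate serves as a clock. Fix a smooth $\tau:\mathbb R\to\mathbb R$ with bounded first and second derivatives, such that $\tau(\sin t)=t$ for $t\in[0,1]$. For each choice of matrices in $\mathcal G$, set
$$Z_k(t)=\cos t\;P_k(t),\qquad u_k(t)=\cos t\;p_k''(t)-2\sin t\;p_k'(t).$$
Then $Z_K''+Z_K=\sum_ku_k$. The factor $\cos t$ ensures that the force $u_k$ involves only increments of layer $k$, and not its position. Define
$$\Phi_k(t,w)=\chi\Big(\frac{2\|w\|}{\rho_k}\Big)\langle u_k(t),w\rangle,\qquad G(t,z)=\sum_{k=1}^K\Phi_k\big(t,z-Z_{k-1}(t)\big),$$
$$f(x)=\tfrac12\|x\|^2-G(\tau(x_1),z).$$

**Condition number.** By (2), $u_k$ and its first two derivatives are $O(N^{-6}\rho_k)$. The cutoff is supported on $\|w\|\le\rho_k/2$. Its gradient is $O(1/\rho_k)$, and its Hessian is $O(1/\rho_k^2)$ in operator norm. Since $\rho_k\le1$, all first and second derivatives of $\Phi_k$ are $O(N^{-6})$. The first two derivatives of $Z_{k-1}$ and $\tau$ are $O(1)$. Hence $\|\nabla^2f-I\|=O(KN^{-6})\le1/3$.

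**The trajectory.** Let $X(t)=(\sin t,Z_K(t))$, so that $X(0)=0$ and $X'(0)=e_1$. By (2), every cutoff equals 1 near $(t,Z_K(t))$. There $\nabla_zG=\sum_ku_k$, so the $z$-component of $X''+\nabla f(X)$ vanishes. Its first component is $-\tau'(\sin t)\,\partial_tG$, where
$$\partial_tG=\sum_k\big(\langle u_k',Z_K-Z_{k-1}\rangle-\langle u_k,Z_{k-1}'\rangle\big)=O(\rho_1^2)=O(\epsilon^{1.8}).$$
Since $\nabla f$ is $\frac43$-Lipschitz, Grönwall's inequality shows that the true trajectory is within $O(\epsilon^{1.8})$ of $X$ in $C^2[0,1]$. Multiplication by $\cos t$ shifts the frequencies of Lemma 4.2 by $\pm1$, and $\sin t$ has frequencies $\pm1$. This proves part 1.

**The oracle is layered.** Given a query $(x_1,z)$, let $t=\tau(x_1)$. If $t\notin[0,1]$, then $G$ vanishes nearby, and the answer depends only on the query.

Otherwise, assign it the pair $(z/\cos t,\,t)$. If this pair does not open layer $k$, then $\|z-Z_{k-1}(t)\|\ge\rho_k\cos1>\rho_k/2$, so term $k$ of $G$ vanishes nearby. For an opened layer $k$, the value and gradient of term $k$ are determined by the query and by $P_{k-1},P_{k-1}',p_k',p_k'',p_k'''$ at $t$. The data in Definition 3.3 determine all of these.

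Finally, an output $(\hat x_1,\hat z)$ within $D\epsilon$ of $x(1)$ satisfies
$$\|\hat z/\cos1-P_K(1)\|\le2(D+1)\epsilon<N^{14}\epsilon.$$
Part 2 follows from Proposition 3.4, as in Section 3.2. ∎

## Appendix A: Preliminaries

The three facts below are standard.

**Lemma A.1.** *Let $\mathcal V$ be a space of continuous functions on $I=[a,a+h]$, of dimension at most $D$. It has a Lagrange basis with $|\varphi_j|\le1$. Moreover, there are $J\le2D+2$ points $t_j\in I$, with $t_J=a+h$, and a matrix $A$ such that $\int_a^{t_j}q=\sum_iA_{ji}q(t_i)$ for all $q\in\mathcal V$. Every row of $A$ has $\ell_1$ norm at most $Dh$, and the last row has $\ell_1$ norm at most $h$.*

*Proof.* Choose nodes that maximize the absolute determinant of the evaluation matrix of a fixed basis. By Cramer's rule, their Lagrange basis satisfies $|\varphi_j|\le1$. The weights $\int_a^t\varphi_j$ give an exact rule on $[a,t]$ of $\ell_1$ norm at most $Dh$.

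The mean of the curve $t\mapsto(\varphi_j(t))_j$ lies in its convex hull. By Carathéodory's theorem, there is an exact rule on $I$ with at most $D+1$ points and nonnegative weights summing to $h$. List both sets of points, followed by $a+h$. Use the second rule for the last row and the first rule for all other rows. ∎

**Lemma A.2** (Rogers' argument [Rog50]). *There is a lattice in $\mathbb R^d$ with minimum distance at least 1 and covering radius at most 2.*

*Proof.* Start with $\mathcal L=\mathbb Z^d$. If the covering radius $\varrho$ exceeds 2, take $w$ at distance $\varrho$ from $\mathcal L$, and $v\in\mathcal L$ with $\|2w-v\|\le\varrho$. Then $v/2$ is at distance at least $\varrho/2>1$ from $\mathcal L$. So $\mathcal L\cup(v/2+\mathcal L)$ is a lattice with minimum distance at least 1 and half the covolume. The covolume cannot fall below the volume of a ball of radius $1/2$, so this process stops. ∎

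**Lemma A.3.** *Let $\Theta$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. Reveal $\Theta w_1,\dots,\Theta w_j$, where each $w_i$ is a function of the earlier values. Let $\psi$ be a function of the revealed values, at distance $\sigma$ from the span of the $w_i$. Then $\Theta\psi$ is conditionally Gaussian with covariance $(\sigma^2/d)I$. Any Gaussian vector in $\mathbb R^d$ with this covariance lies in a given ball of radius $\rho$ with probability at most $(\sqrt e\,\rho/\sigma)^d$.*

*Proof.* The restrictions of $\Theta$ to orthogonal subspaces are independent. By induction on $j$, conditionally on the revealed values, its restriction to the orthogonal complement of the $w_i$ keeps its original law. This gives the first claim. For the second, the density is at most $(d/2\pi\sigma^2)^{d/2}$ and the ball has volume at most $(2\pi e/d)^{d/2}\rho^d$. ∎

## Appendix B: Deferred Proofs for Section 3

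**Proof of Lemma 3.1.** The hypotheses give $R\ge1/c$ and $R\lambda\le D\le e^{c\lambda}$. Hence $\sqrt\lambda\le\Gamma\le2\sqrt c\,\lambda$. For small $c$, this implies
$$K\ge1,\qquad\frac{\lambda}{2000\,\Gamma}\le K\le\frac{\sqrt\lambda}{1000},\qquad 4\le\sqrt R\le n\le2\sqrt R\le R.$$
So $Kn\le\sqrt D/500$, and therefore $s\ge D/(48Kn)\ge\sqrt D$. It follows that $N\ge m\ge\sqrt D$. Also $N\ge n^K\ge K$ and $6Km=24Kns\le D$.

For the memory bound,
$$ds\log_2N\ge dsK\ge\frac{dD}{96\sqrt R}\ge\frac{dD}R=S.$$
Next, $\log N\le\log D+K\log R\le\Gamma$, so $1000K\log N\le\lambda$.

Finally,
$$\log N\ge\max\Big(\frac{\log D}2,\frac{K\log R}2\Big)\ge\max\Big(\frac{\log D}2,\frac{\lambda\log R}{4000\,\Gamma}\Big).$$
One of $\log D$ and $\sqrt{\lambda\log R}$ is at least $\Gamma/2$, so $\log N\ge\Gamma/16000$. ∎

**Proof of Lemma 3.2.** Let $r=6m$, and let $h_1,\dots,h_N$ be independent $\mathcal N(0,I_r/r)$ vectors. Fix $i$ and a list of $2m$ other indices, with repetitions allowed. Condition on the listed vectors, and project $h_i$ onto a $4m$-dimensional subspace orthogonal to them. Apply Lemma A.3 in dimension $4m$ with $\sigma^2=2/3$. The projection has norm at most $2N^{-3/2}$ with probability at most $(5N^{-3/2})^{4m}$.

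There are at most $N^{2m+1}$ choices of indices, so the total failure probability is at most $N(25/N^2)^{2m}<1/2$. By Markov's inequality, all the $h_i$ have norm at most $2\sqrt N$ with probability at least $3/4$. Hence $g_i=h_i/(2\sqrt N)$ is a code with positive probability. ∎
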